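\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\mt}{^{\top}}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{A note on the worst-case limits of robustifying terms in reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robustifying terms are added to actor-critic controllers to compensate for approximation errors.
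Osinenko, Yaremenko and Osokin refuted the stability proof for one such term and argued that it has no simple repair.
In this note, we determine what an arbitrary correction of the actor can guarantee.
We consider smooth control-affine environments of dimension at least three, without a priori bounds on the vector fields, and an actor-critic pair that is exact for a nominal environment.
The agent may be adaptive and randomized.
It knows the input matrix, observes the drift along its trajectory, and may query the drift elsewhere within any prescribed finite budget.
Suppose that the true Hamiltonian at the actor's action is at most $\lambda$ times the actor's stage cost.
Allow the critic an arbitrarily small positive relative error, which from dimension four on also bounds the error of its gradient.
For $\lambda<1$, the best worst-case ratio of incurred to optimal cost is exactly $1/(1-\lambda)$, and the uncorrected actor attains it.
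For $\lambda>1$, every agent diverges in some admissible environment with probability arbitrarily close to one.
If the Hamiltonian is instead bounded by a constant and the nominal problem is radially monotone, then, up to the critic's error, no agent guarantees a lower residual level than the uncorrected actor.
The proofs hide the optimal policy in the random phases of solutions to a scalar conservation law.
\end{abstract}

\section{Introduction}

\subsection{Brief overview of the setting}

A learned policy is never exactly optimal, so it need not inherit the stability of the optimal closed loop.
A natural response is to correct the policy online.
We ask how much such a correction can guarantee in the continuous-time setting of \cite{Osinenko2021,Vamvoudakis2016}.
The dynamics and the cost are
\begin{equation}
\dot x=f(x)+g(x)u,\quad x\in\R^n,\ u\in\R^m,\qquad
J=\int_0^\infty\rho(x,u)\diff t,\quad \rho(x,u)=q(x)+R(u).
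\end{equation}
Smooth means $C^\infty$.
The function $q$ is smooth, positive definite and radially unbounded.
The function $R:\R^m\to[0,\infty]$ is convex and lower semicontinuous, with $R(0)=0$.
Its conjugate $R^*(p)=\sup_u(p\mt u-R(u))$ is assumed finite and smooth, with a positive definite Hessian.
Note that $R^*\ge0$ and $R^*(0)=0$.
These assumptions cover $R(u)=\nrm u^2$, as well as the usual cost for saturating actuators, for which $R^*(p)=2\sum_i\log\cosh(p_i/2)$.

An \emph{environment} is a smooth pair $(f,g)$ with $f(0)=0$ whose Hamilton-Jacobi-Bellman equation
\begin{equation}
\label{eqn:hjb}
\nabla V\mt f=R^*(p)-q,\qquad p:=-g\mt\nabla V,
\end{equation}
has a smooth, positive definite, radially unbounded solution $V$.
The Hamiltonian at a generic action is then
\begin{equation}
\label{eqn:ham}
\Ham(x,u|V):=\nabla V\mt(f+gu)+\rho(x,u)=R(u)+R^*(p)-p\mt u\ \ge 0.
\end{equation}
It vanishes exactly at $u=\kappa^*(x):=\nabla R^*(p(x))$.
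For $R(u)=\nrm u^2$, it equals $\nrm{u-\kappa^*(x)}^2$.
A trajectory of finite cost comes arbitrarily close to the origin at arbitrarily late times, so integrating \eqref{eqn:ham} gives
\begin{equation}
\label{eqn:verif}
J\ge V(x(t))\quad\text{for all }t\ge0 .
\end{equation}
Under $\kappa^*$ we have $\dot V=-\rho$.
Thus $V$ is the value function, and $\kappa^*$ is a smooth, globally stabilizing optimal policy.

\subsection{Brief overview of related work}

Three lines of work bear on our question.

The first concerns robustifying terms, such as those of \cite{Zhang2011,Vamvoudakis2016}.
Osinenko et al.\ \cite{Osinenko2021} located an error in the stability analysis of \cite{Vamvoudakis2016} and gave a planar example in which the proposed term destroys the decay of $V$.
They also drew attention to the generic-action Hamiltonian and to the principle of \emph{minimal interference} with the actor.
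Their example concerns one term and one Lyapunov function candidate.
It leaves open whether a better term, or continued learning, would succeed.

The second line studies a fixed approximate policy.
It includes the stability margins of optimal regulators \cite{Tsitsiklis1984,Glad1987} and relaxed dynamic programming \cite{Lincoln2006,Grune2008}.
Our upper bounds are instances of these classical arguments.
More recently, Jones and Peet \cite{Jones2025} bounded suboptimality by the $W^{1,\infty}$ error of the value function, and Lin et al.\ \cite{Lin2026} bounded the extra cost of a nominal optimal controller under model mismatch.
It is also known that an accurate policy approximation may be destabilizing (see \cite[Example~1]{Madrigal2026}).
Such examples do not limit what an adaptive agent can do.

The third line studies all causal controllers at once.
Xie and Guo \cite{Xie2000} found the exact amount of Lipschitz uncertainty that feedback can handle in a scalar discrete-time system.
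Chen and Hazan \cite{Chen2021} showed that the cost of controlling an unknown linear system can be exponential in the dimension.
On the positive side, one dynamic feedback stabilizes any compact set of stabilizable linear systems, even where static feedback fails \cite{Shakouri2026} (see also \cite{Fu1986}).
In the lower bounds of \cite{Xie2000,Chen2021}, the controller must commit to an action before it sees the dynamics at the current state.
In noiseless continuous time, these dynamics can be measured almost instantly \cite{Ornik2017}, so a different obstruction is needed.
We are not aware of an earlier sharp lower bound, valid for all causal controllers, in terms of the actor's error.

\subsection{Actor, critic and agents}

We fix a \emph{critic} $\hat V$ and an \emph{actor} $\hat\kappa$.
They are assumed to be the value function and the optimal policy of some \emph{nominal} environment $(\hat f,\hat g)$.
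For example, let $R(u)=\nrm u^2$ and $\hat V=\nrm x^2$.
Then every smooth actor with $\hat\kappa(0)=0$ qualifies: write $\hat\kappa=-\hat g(x)\mt x$ and $q=x\mt Q(x)x$, and take $\hat f=\frac12(\hat g\hat g\mt-Q)x$.
In general, put
\[
\hat p:=-\hat g\mt\nabla\hat V,\qquad
\hat\rho(x):=\rho(x,\hat\kappa(x)),\qquad
\hat\Ham(x,u):=R(u)+R^*(\hat p(x))-\hat p(x)\mt u .
\]
The quantity $\hat\Ham$ measures interference with the actor.
For $R(u)=\nrm u^2$ and $u=\hat\kappa(x)+r$, it is the squared norm $\nrm r^2$ of the robustifying term.

\begin{dfn}
Let $\Delta:\R^n\to[0,\infty)$ be continuous and let $0<\eps\le\frac12$.
The class $\Env(\Delta,\eps)$ consists of the environments that satisfy, for all $x$,
\begin{align}
\Ham(x,\hat\kappa(x)|V)&\le\Delta(x), \label{eqn:c1}\\
|V(x)-\hat V(x)|&\le\eps\hat V(x), \label{eqn:c2}\\
\|\nabla V(x)-\nabla\hat V(x)\|&\le\eps\|\nabla\hat V(x)\|\qquad\text{(required only if $n\ge4$).}\label{eqn:c3}
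\end{align}
\end{dfn}

The agent knows all the data above, as well as the true $g$.
It sees $x(t)$ and $f(x(t))$ exactly.
It may also ask a simulator for $f$, with all derivatives, at other points.

\begin{dfn}
An \emph{agent} with query budget $N:[0,\infty)\to\mathbb N$ assigns a \emph{run} to each environment of the class, each initial state, and each value of a random seed.
A run consists of a locally integrable input, the resulting trajectory, and a list of timed query points, at most $N(t)$ of them by time $t$.
It is defined for all $t\ge0$, unless the state escapes to infinity in finite time, in which case $J:=\infty$.
Runs depend measurably on the seed and on $f$, and they are \emph{causal} in the following sense.
Let two environments have the same $g$, and fix the seed and the initial state.
Suppose that the drifts agree at every point visited, and near every point queried, by the first run during $[0,t]$.
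Then the two runs coincide on $[0,t]$.
\end{dfn}

Provided that the closed loop is well posed, this covers static and dynamic robustifying terms, switching, probing, and further training of both networks with experience replay.
It also covers shields and predictive controllers with a budget on model evaluations.
We call the agent $u=\hat\kappa(x)$ the \emph{plain actor}.

\subsection{Issue with correcting the actor}

Under the plain actor, \eqref{eqn:ham} and \eqref{eqn:c1} give
\begin{equation}
\label{eqn:plain}
\dot V\le\Delta-\hat\rho .
\end{equation}
For $\Delta=\lambda\hat\rho$ with $\lambda<1$, this yields stability and $J\le V(x_0)/(1-\lambda)$.
One would expect an agent to do far better as $\eps\to0$.
It knows the value function almost exactly, and it knows the exact effect of every action on $\dot x$.
Indeed, for $\eps=0$ it could simply compute $\kappa^*=\nabla R^*(-g\mt\nabla\hat V)$.

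We show that this expectation fails.
For $n\ge3$, every nominal environment, every $x_0\ne0$ and every $\eps\in(0,\frac12]$, Theorem~\ref{thm:rel} gives
\begin{equation}
\label{eqn:minimax}
\inf_{\text{agents}}\ \sup_{\Env(\lambda\hat\rho,\eps)}\ \frac{\E[J]}{V(x_0)}=
\begin{cases}
1/(1-\lambda),&0<\lambda<1,\\
\infty,&\lambda\ge1.
\end{cases}
\end{equation}
For $\lambda>1$, every agent can be made to diverge.
In this class, a robustifying term is therefore unnecessary below the threshold and insufficient above it.
Theorem~\ref{thm:unif} treats a constant $\Delta$ when $\hat V$ and $\hat\rho$ increase along rays.

\section{A counterexample for all agents}
\label{sec:constr}

As in \cite{Osinenko2021}, we use converse optimality \cite{Doyle1996,Ouerdane2026}: we prescribe $V$ and $g$, and solve \eqref{eqn:hjb} for the drift.
The state will pass through many short stages.
In each stage, the agent moves along a circle on which $V$ has a small ripple with a random phase.
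While the agent can move along the circle, all phases solve the same Hamilton-Jacobi-Bellman equation, so the drift does not reveal the phase.
Three standard devices enter the proof.
These are gradients oscillating between two values, as in the laminates of the calculus of variations, masking by a wide uniform offset, as in cryptography, and Yao's averaging argument \cite{Yao1977}.

Throughout, $n\ge3$, $x_0\ne0$, $v_0:=\hat V(x_0)$ and $\T:=\R/\mathbb Z$.

\subsection{Coordinates along a curve}

By \eqref{eqn:hjb}, $\nabla\hat V\ne0$ away from the origin.
Fix a smooth curve $\Gamma:(0,\infty)\to\R^n$ with $\hat V(\Gamma(v))=v$ and $\Gamma(v_0)=x_0$.
An integral curve of $\nabla\hat V/\|\nabla\hat V\|^2$ is one choice.

\begin{lem}
\label{lem:tube}
Let $I\subset(0,\infty)$ be an open interval containing $v_0$, and let $O$ be an open neighborhood of $\Gamma(I)$.
There is an open set $\Tube\subset O$, called the \emph{tube}, with global smooth coordinates
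\[
(v,z,y,w)\in I\times\R\times\T\times(-1,1)^{n-3}
\]
such that $v=\hat V$ and $x_0=(v_0,0,0,0)$.
If $n\ge4$, then for any compact intervals $I_k\subset I$, numbers $c_k>0$ and times $0=T_0<T_1<\dots\to\infty$, we can arrange that $\nrm{\nabla z}\le c_k$ on $\{v\in I_k,\ T_k\le z\le T_{k+1}\}$ for all $k$.
\end{lem}

\begin{IEEEproof}
On $\R^n\setminus\{0\}$, the vector field
\[
Y=\Gamma'(\hat V)+\big(1-\nabla\hat V\mt\Gamma'(\hat V)\big)\nabla\hat V/\|\nabla\hat V\|^2
\]
satisfies $\nabla\hat V\mt Y=1$ and has $\Gamma$ as an integral curve.
Since $\hat V$ is proper, the flow $Y^{v-v_0}$ maps $\{\hat V=v_0\}$ diffeomorphically onto $\{\hat V=v\}$.
Let $\pi$ parametrize a neighborhood of $x_0=\pi(0)$ in $\{\hat V=v_0\}$ by the open unit ball of $\R^{n-1}$.
For a sufficiently small smooth function $\varrho:I\to(0,1]$, the map $(v,\omega)\mapsto Y^{v-v_0}(\pi(\varrho(v)\omega))$ is an open embedding into $O$.

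It remains to embed the $(z,y,w)$-space in the ball.
For $n=3$, use $(z,y)\mapsto(2+\tanh z)\exp(2\pi\mathrm iy)\in\mathbb C$, where $\pi$ in exponents is the usual constant.
For $n\ge4$, put $r=2+\tanh(z+w_1)$ and use
\[
(z,y,w)\mapsto\big((4+r\cos z)\exp(2\pi\mathrm iy),\ r\sin z,\ w_2,\dots,w_{n-3}\big)\in\mathbb C\times\R^{n-3}.
\]
This local diffeomorphism is injective, because the image point determines $z+w_1$ and $z$ modulo $2\pi$, while $|w_1|<1$.
In both cases, translate and scale so that $(0,0,0)$ goes to $0$ and the image lies in the ball of radius $\frac12$.

For $n\ge4$, $z$ is locally a polar angle at radius $r>1$.
Hence $\nrm{\nabla z}$ is bounded on each set $\{v\in I_k\}$.
Define a new coordinate $\tilde z$ by $z=\Theta(\tilde z)$, where $\Theta$ is an increasing diffeomorphism of $\R$ with $\Theta(0)=0$ and with $\Theta'$ sufficiently large on each $[T_k,T_{k+1}]$.
Then $\tilde z$ has the last property.
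\end{IEEEproof}

We write $q_v,\hat\rho_v,\hat\kappa_v,\hat p_v,\Delta_v$ for values at $\Gamma(v)$.
Define
\[
D(x,p):=R(\hat\kappa(x))+R^*(p)-p\mt\hat\kappa(x),\qquad D_v(p):=D(\Gamma(v),p).
\]
Condition \eqref{eqn:c1} says that $D(x,p(x))\le\Delta(x)$.
The function $D$ is smooth, since $R(\hat\kappa)=\hat p\mt\hat\kappa-R^*(\hat p)$.
It is strictly convex in $p$, with minimum $0$ at $\hat p(x)$.

Suppose that we are given smooth functions $\mu:I\to\R^m$ and $d:I\to\R$ with
\begin{equation}
\label{eqn:data}
D_v(\mu(v))<d(v)<\Delta_v,\qquad v\in I.
\end{equation}
Put
\begin{equation}
\label{eqn:Lambda}
\K_v:=\{p:D_v(p)\le d(v)\},\qquad
\Lambda(v):=d(v)-R(\hat\kappa_v)+\mu(v)\mt\hat\kappa_v .
\end{equation}
By convexity, $D_v$ grows at least linearly away from $\hat p_v$, locally uniformly in $v$.
So the convex sets $\K_v$ have a compact graph over every compact subinterval of $I$.
We may therefore take $O$, and always do, so small that
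\begin{equation}
\label{eqn:slack}
D(x,p)<\Delta(x)\qquad\text{for all }x\in\Tube,\ p\in\K_{\hat V(x)} .
\end{equation}
An environment is \emph{straight} on a subset of $\Tube$ if, on that subset, $V=\hat V$ and
\begin{equation}
\label{eqn:straight}
\dot v=R^*(\mu(v))-q(x)-\mu(v)\mt u,\qquad\dot z=1,\qquad\dot y=0,\qquad\dot w=0 .
\end{equation}

\begin{lem}
\label{lem:glue}
If $S\subset\Tube$ is closed in $\R^n$, then some environment in $\Env(\Delta,\eps)$ is straight on a neighborhood of $S$.
\end{lem}

\begin{IEEEproof}
Let $(f_1,g_1)$ be the system \eqref{eqn:straight} on $\Tube$.
Take a smooth $\vartheta:\R^n\to[0,1]$ that equals $1$ near $S$ and is supported in $\Tube$.
Set $V=\hat V$ and $g=(1-\vartheta)\hat g+\vartheta g_1$, so that $p=(1-\vartheta)\hat p+\vartheta\mu$.
Then
\[
f=(1-\vartheta)\hat f+\vartheta f_1+\big[R^*(p)-(1-\vartheta)R^*(\hat p)-\vartheta R^*(\mu)\big]\partial_v
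\]
satisfies \eqref{eqn:hjb}.
Convexity and \eqref{eqn:slack} give $D(x,p)\le\vartheta D(x,\mu)\le\Delta(x)$ in the tube.
Outside the tube, the environment is nominal.
\end{IEEEproof}

\subsection{Hiding the optimal policy}

Fix levels $a'<a<b<b'$ in $I$, times $0\le T_0<T_1$, numbers $E,\gamma>0$ and a query budget $N$.
Define
\[
\B:=\{a'\le v\le b',\ T_0\le z\le T_1,\ \nrm w_\infty\le\tfrac12\},\qquad
\bar\mu:=\max_{[a',b']}\nrm\mu .
\]
We call $\B$ the \emph{box}.
A run from $x_0$ is \emph{on schedule} on a time interval if $x(t)\in\Tube$, $z(t)=t$ and $w(t)=0$ there.
It \emph{arrives} at $\B$ if it is on schedule on $[0,T_0]$ and $a<v(T_0)<b$.
For such a run, let $\sigma$ be the first time $t\ge T_0$ at which
\begin{equation}
\label{eqn:stop}
t=T_1,\qquad\text{or}\qquad v(t)\in\{a,b\},\qquad\text{or}\qquad\bar\mu\int_{T_0}^t\nrm u\diff t'=E .
\end{equation}
The next lemma says that, for any agent, the term $R^*(\mu)$ in \eqref{eqn:straight} can in effect be raised to $\Lambda$.

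\begin{lem}
\label{lem:main}
If $n\ge4$, assume that $\nrm{\nabla z}\le c_*$ on $\B$, where $c_*>0$ is a constant, given in the proof, that does not depend on the tube or its coordinates.
Then there is a random smooth modification of \eqref{eqn:straight} and of $V$, supported in the interior of $\B$, with the following properties when applied to any environment of $\Env(\Delta,\eps)$ that is straight on $\B$.
\begin{enumerate}[(a)]
\item Every realization belongs to $\Env(\Delta,\eps)$, and all realizations have the same $g$.
\item For every agent with budget $N$ and every seed, the following holds outside an event of probability at most $\gamma$.
If the run arrives at $\B$, then it is on schedule up to $\sigma$, and
\begin{equation}
\label{eqn:eff}
\abs{v(t)-v(T_0)-\int_{T_0}^t\big(\Lambda(v)-q(x)-\mu(v)\mt u\big)\diff t'}\le\gamma,\qquad T_0\le t\le\sigma .
\end{equation}
\end{enumerate}
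\end{lem}

\begin{IEEEproof}
Put $T=T_1-T_0$ and choose $\nu>0$ with $\nu(5T+E)\le\gamma/2$.
Let $C_0$ be the maximum of $R^*$ over the sets $\K_v$, $v\in[a',b']$.
Let $\eone$ be the first unit vector of $\R^m$.

\emph{Step 1: waves.}
Fix $v\in[a',b']$.
By \eqref{eqn:data}, the line $\mu(v)+s\eone$ meets $\partial\K_v$ at two parameters $s_-<0<s_+$.
On $\partial\K_v$, the function $R^*$ agrees with the affine function $p\mapsto d(v)-R(\hat\kappa_v)+p\mt\hat\kappa_v$.
Hence a step function $s:\T\to\{s_-,s_+\}$ of mean zero satisfies
\[
\int_\T R^*(\mu(v)+s(y)\eone)\diff y=\Lambda(v).
\]
In particular, $0\le\Lambda\le C_0$.
Mollify this step function and multiply it by a constant slightly below one.
This gives a smooth function $s_0$ of mean zero such that, with $\mu_0:=\mu(v)$, all $v'\in[a',b']$ near $v$ satisfy
\begin{equation}
\label{eqn:fit}
\mu_0+s_0(\T)\eone\subset\K_{v'},\qquad
\abs{\int_\T R^*(\mu_0+s_0\eone)\diff y-\Lambda(v')}\le\nu,\qquad
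\nrm{\mu_0-\mu(v')}\le\nu\bar\mu .
\end{equation}
We call $(\mu_0,s_0)$ a \emph{wave}, and say that it \emph{fits} the levels $v'$ for which \eqref{eqn:fit} holds.
As $s_0$ has mean zero, also $\mu_0\in\K_{v'}$ at these levels.
By compactness, there are a finite list of waves and a positive $\ell<\min\{a-a',b'-b\}$ such that each subinterval of $[a',b']$ of length $\ell$ is fitted by a single wave of the list.

\emph{Step 2: evolution of a wave.}
Choose $0<\tau_1<\tau_2<1$ and smooth functions $\chi,\beta:[0,1]\to[0,1]$ as follows.
The function $\chi$ vanishes near $0$ and $1$ and equals $1$ on $[\tau_1,\tau_2]$.
The function $\beta$ is supported in $[\tau_1,\tau_2]$, and the set $\{\beta\ne1\}$ has measure at most $\nu/C_0$.

For a wave, let $G(\tau,s)=R^*(\mu_0+\beta(\tau)s\eone)$.
Take $P$ so large that
\[
y_0\mapsto y=y_0-\frac1P\int_0^\tau\partial_sG(\tau',s_0(y_0))\diff\tau'
\]
is a diffeomorphism of $\T$ for all $\tau\in[0,1]$ and all waves of the list.
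Then $s(\tau,y):=s_0(y_0)$ is a smooth solution of the conservation law
\[
P\,\partial_\tau s=\partial_y\big[G(\tau,s)\big].
\]
For every smooth function $k$, the derivative $\partial_\tau k(s)=P^{-1}k'(s)\,\partial_sG(\tau,s)\,\partial_ys$ has zero integral over $\T$.
So $\int_\T k(s)\diff y$ is independent of $\tau$.
In particular, $s(\tau,\cdot)$ has mean zero.
Let $W(\tau,\cdot)$ be the primitive of $Ps(\tau,\cdot)$ with mean zero.
Then
\begin{equation}
\label{eqn:W}
\partial_yW=Ps,\qquad\partial_\tau W=G(\tau,s)-c(\tau),\qquad c(\tau):=\int_\T G(\tau,s)\diff y .
\end{equation}
Both $G(\tau,s)$ and $c(\tau)$ lie in $[0,C_0]$.
Where $\beta(\tau)=1$, we have $c(\tau)=\int_\T R^*(\mu_0+s_0\eone)\diff y$.
Outside $[\tau_1,\tau_2]$, we have $\partial_\tau W=0$.

Let $\bar W$ bound $|W|$ for all waves of the list, and choose $L>\bar W$ with $2\bar W^2/L\le\nu$.
Put
\[
C_1:=\nrm{\chi'}_\infty(L+\bar W)+C_0,\qquad
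C_2:=2C_0+C_1+1,\qquad
c_*:=\frac{\eps}{2C_1}\min_{a'\le\hat V\le b'}\|\nabla\hat V\| .
\]
Choose an integer $M\ge3$ with $3(C_2+2\bar W)/M\le\nu$.
None of these choices involves the tube.
The last parameter is a small step $h$ with $T/h\in\mathbb N$.
All $O(h)$ terms below are uniform over the box, the realizations and the runs.

\emph{Step 3: the environment.}
Let $t_j=T_0+jh$.
\emph{Slab} $j$ is the part of $\B$ where $t_j<z<t_{j+1}$, and in it we write $\tau=(z-t_j)/h$.
Its \emph{cells} are those intervals
\[
[\ell(i+j/M),\ \ell(i+1+j/M)],\qquad i\in\mathbb Z,
\]
that meet $[a,b]$.
They lie in $(a',b')$, and we assign a fitting wave to each.
The \emph{plateau} of a cell consists of its points at distance at least $\ell/M$ from both ends.
Let $\zeta(v)\in[0,1]$ be a smooth cutoff that is supported in the interior of the cell and equals $1$ on the plateau.
We use translates of one such function for all cells.
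Let $\psi(w)\in[0,1]$ be a smooth cutoff supported in $\nrm w_\infty<\frac12$ with $\psi(0)=1$.
For $n=3$, put $\psi=1$.

Draw independent variables $\xi_j$, uniform on $[-L,L]$, and $\phi_j$, uniform on $\T$.
Over a cell of slab $j$, with the wave of that cell, put $\theta=\chi(\tau)\zeta(v)\psi(w)$ and $\tilde\mu=(1-\theta)\mu(v)+\theta\mu_0$.
Define
\begin{equation}
\label{eqn:env}
\begin{gathered}
V=v+h\theta\,\big(\xi_j+W(\tau,y+\phi_j)\big),\\
\dot v=f^v-\tilde\mu\mt u,\qquad\dot z=1,\qquad\dot y=-\frac{\beta(\tau)\theta}{hP}\,u_1,\qquad\dot w=0 .
\end{gathered}
\end{equation}
The input matrix is not random.
We have $\partial_vV=1+O(h)$, $|\partial_zV|\le C_1$ and
\[
p=-g\mt\nabla V=\tilde\mu\,\partial_vV+\beta\theta^2s(\tau,y+\phi_j)\eone .
\]
We enforce \eqref{eqn:hjb} by setting
\begin{equation}
\label{eqn:fv}
f^v:=\big(R^*(p)-q-\partial_zV\big)/\partial_vV .
\end{equation}
Outside the support of $\theta$, this is the system \eqref{eqn:straight}.
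So the pieces form a smooth modification supported in the interior of $\B$.

Up to $O(h)$, the vector $p$ equals $(1-\theta)\mu(v)+\theta(\mu_0+\beta\theta s\eone)$, which lies in $\K_v$ by convexity.
Inequality \eqref{eqn:slack} holds with a uniform margin on the compact box.
Hence \eqref{eqn:c1} holds for small $h$.
Moreover,
\[
V-\hat V=O(h),\qquad\nabla V-\nabla\hat V=\partial_zV\,\nabla z+O(h).
\]
For small $h$, this gives \eqref{eqn:c2} and, by the choice of $c_*$, also \eqref{eqn:c3}.
This proves (a).
We also record that, for small $h$,
\begin{equation}
\label{eqn:crude}
|f^v+q-\Lambda(v)|\le C_2,\qquad\nrm{\tilde\mu}\le\bar\mu,\qquad\nrm{\tilde\mu-\mu(v)}\le\nu\bar\mu .
\end{equation}

\emph{Step 4: what the agent learns.}
On a plateau with $w=0$, we have $\theta=\chi(\tau)$ and $\partial_vV=1$.
There, \eqref{eqn:W} and \eqref{eqn:fv} give
\begin{equation}
\label{eqn:seen}
f^v=\tilde c-q(x)-\chi'(\tau)\big(\xi_j+W(\tau,y+\phi_j)\big),\qquad
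\tilde c:=\begin{cases}c(\tau),&\tau\in[\tau_1,\tau_2],\\R^*(\tilde\mu),&\text{otherwise.}\end{cases}
\end{equation}
The function $\tilde c$ is not random and takes values in $[0,C_0]$.
The agent can move $y$ only when $\tau\in[\tau_1,\tau_2]$.
Then $\chi'=0$, so the drift does not depend on $(\xi_j,\phi_j)$.

Fix an agent and a seed.
\emph{Stage} $j$ is the time interval $[t_j,t_{j+1}]$.
Put $t_j'=t_j+\tau_2h$.
Call stage $j$ \emph{blind} if the run is on schedule on $[0,t_j']$, the level $v$ stays in one plateau of slab $j$ during $[t_j,t_j']$, and slab $j$ is not queried during $[0,t_j']$.
For a blind stage, define
\[
Z_j:=W(1,y(t_j')+\phi_j)-W(0,y(t_j)+\phi_j),
\]
and otherwise put $Z_j:=0$.
We claim that
\begin{equation}
\label{eqn:fair}
\big|\E[Z_j\mid Z_0,\dots,Z_{j-1}]\big|\le\nu .
\end{equation}

Freeze $(\xi_i,\phi_i)$ for all $i\ne j$.
If stage $j$ is blind for no value of $(\xi_j,\phi_j)$, then $Z_j\equiv0$.
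Otherwise, some run neither visits nor queries slab $j$ during $[0,t_j]$.
By causality, the run on $[0,t_j]$ is then the same for all values of $(\xi_j,\phi_j)$.
So are $Z_0,\dots,Z_{j-1}$, the point $y(t_j)$, and the cell containing $v(t_j)$.
Put
\[
\Xi:=\xi_j+W(0,y(t_j)+\phi_j).
\]
Take two values of $(\xi_j,\phi_j)$ with the same $\Xi$, and suppose that the stage is blind for the first.
By \eqref{eqn:seen}, the two drifts agree at every point visited by the first run up to $t_j'$.
They also agree near every point it has queried by then.
Hence the two runs coincide up to $t_j'$.
Thus $\Xi$ determines whether the stage is blind and, if it is, the point $y(t_j')$.

On $[-L+\bar W,L-\bar W]\times\T$, the pair $(\Xi,\phi_j)$ has the constant density $1/(2L)$.
Given a value of $\Xi$ in this range, $\phi_j$ is therefore uniform.
Since $W(0,\cdot)$ and $W(1,\cdot)$ have mean zero, so does $Z_j$.
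The other values of $\Xi$ have probability $\bar W/L$, and $|Z_j|\le2\bar W$.
So the average of $Z_j$ over $(\xi_j,\phi_j)$ is at most $\nu$ in absolute value.
Integrating over the frozen variables, we get $|\E[Z_j\mathbf 1_A]|\le\nu\,\mathbb P(A)$ for every event $A$ determined by $Z_0,\dots,Z_{j-1}$.
This proves \eqref{eqn:fair}.

Apply Doob's maximal inequality to the martingale with increments $h(Z_j-\E[Z_j\mid Z_0,\dots,Z_{j-1}])$.
It shows that
\begin{equation}
\label{eqn:doob}
\max_k\Big|h\sum_{j<k}Z_j\Big|\le2\nu T
\end{equation}
outside an event of probability at most $4\bar W^2h/(\nu^2T)$.
This is at most $\gamma$ for small $h$.

\emph{Step 5: summation.}
Suppose that the run arrives at $\B$ and that \eqref{eqn:doob} holds.
Since $\dot z=1$ and $\dot w=0$ on $\B$, the run is on schedule up to $\sigma$.
Call a stage that ends by $\sigma$ \emph{regular} if it is blind and $v$ stays in the plateau until the stage ends.
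For a regular stage, \eqref{eqn:seen} gives
\[
\int_{t_j}^{t_{j+1}}\big(f^v+q-\Lambda(v)\big)\diff t-hZ_j=\int_{t_j}^{t_{j+1}}\big(\tilde c-\Lambda(v)\big)\diff t .
\]
By \eqref{eqn:fit} and the choice of $\beta$, the right side is at most $2\nu h$ in absolute value.
For any other stage that ends by $\sigma$, the left side is at most $(C_2+2\bar W)h$ in absolute value, by \eqref{eqn:crude}.

To count these other stages, group the stages into blocks of $M$ consecutive ones, and consider only times up to $\sigma$.
For small $h$, the drift contributes at most $\ell/(2M)$ to the variation of $v$ in a block.
By \eqref{eqn:stop} and \eqref{eqn:crude}, the input contributes more than $\ell/(2M)$ in at most $2ME/\ell$ blocks.
In each remaining block, $v$ stays in an interval of length $\ell/M$.
At most three points of $(\ell/M)\mathbb Z$ lie at distance less than $\ell/M$ from that interval.
Each of them is a cell endpoint for at most one stage of the block.
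So $v$ stays in a plateau in all but three stages of the block.
Finally, queries spoil at most $N(T_1)$ stages.
The number of irregular stages is thus at most $3T/(hM)+C_3$, with $C_3$ independent of $h$.
By the choice of $M$, their total contribution is at most $\nu T+O(h)$.

An incomplete last stage contributes at most $C_2h$.
Replacing $\tilde\mu\mt u$ by $\mu(v)\mt u$ costs at most $\nu E$.
Altogether, the left side of \eqref{eqn:eff} is at most $2\nu T+2\nu T+\nu T+\nu E+O(h)$.
For small $h$, this is at most $\gamma$.
\end{IEEEproof}

\section{New result: minimax optimality of the plain actor}

We begin with errors measured relative to the actor's stage cost.
For $\rho=\nrm x^2+\nrm u^2$, condition \eqref{eqn:c1} with $\Delta=\lambda\hat\rho$ reads $\nrm{\hat\kappa-\kappa^*}^2\le\lambda(\nrm x^2+\nrm{\hat\kappa}^2)$.
Probabilities in the theorems refer only to the agent's seed.
For a deterministic agent, the conclusions hold with certainty.

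\begin{thm}
\label{thm:rel}
Let $n\ge3$, $x_0\ne0$, $\lambda>0$, $0<\eps\le\frac12$ and $0<\eta<1$.
\begin{enumerate}[(a)]
\item If $\lambda<1$, the plain actor globally asymptotically stabilizes every environment in $\Env(\lambda\hat\rho,\eps)$, and $J\le V(x_0)/(1-\lambda)$.
\item If $\lambda<1$, then for every agent there is an environment in $\Env(\lambda\hat\rho,\eps)$ with $V(x_0)=\hat V(x_0)$ in which, with probability at least $1-\eta$,
\begin{equation}
\label{eqn:lower}
J\ge\min\left\{\frac1\eta,\ \frac{V(x_0)}{1-\lambda}+\int_0^{t_\eta}\hat\Ham(x,u)\diff t-\eta\right\}.
\end{equation}
Here $t_\eta$ is the first time at which $\hat V(x(t))\le\eta$, or the end of the run if there is no such time.
\item If $\lambda>1$, then for every agent there is an environment in $\Env(\lambda\hat\rho,\eps)$ in which $\nrm{x(t)}\to\infty$ as $t\to\infty$ with probability at least $1-\eta$.
\end{enumerate}
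\end{thm}

\begin{IEEEproof}
Part (a) follows from \eqref{eqn:plain}, which now reads $\dot V\le-(1-\lambda)\hat\rho$.

For (b) and (c), it suffices to find a random environment in the class for which, for each seed, the conclusion fails with probability at most $\eta$.
Fubini's theorem then provides a suitable realization.
In each case, we first choose $\mu$, $d$ and the parameters of the boxes, which determine the constants $c_*$.
We then take the tube from Lemma~\ref{lem:tube}, make the environment straight on the boxes by Lemma~\ref{lem:glue}, and apply Lemma~\ref{lem:main}.

\emph{Part (b).}
Choose $\lambda'\in(0,\lambda)$, $0<a<\min\{\eta,v_0\}$ and $0<\gamma\le\eta$ with
\begin{equation}
\label{eqn:choice}
\frac{v_0-a-2\gamma}{1-\lambda'}\ge\frac{v_0}{1-\lambda}-\eta .
\end{equation}
On $I=(0,\infty)$, put
\[
\mu(v)=(1-\lambda')\hat p_v,\qquad d(v)=\lambda'\hat\rho_v .
\]
By convexity, $D_v(\mu(v))\le\lambda'D_v(0)=\lambda'R(\hat\kappa_v)<d(v)$, so \eqref{eqn:data} holds.
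Formula \eqref{eqn:Lambda} gives $\Lambda(v)=\lambda'q_v+(1-\lambda')R^*(\hat p_v)$.

Choose $b>\max\{v_0,2/\eta\}$, and $T$ with $T\min_{\hat V\ge a}q\ge1/\eta$.
Put $U=1/\eta+T\max_{\nrm p=1}R^*(p)$.
We use one box, with $a'=a/2$, $b'=2b$, $[T_0,T_1]=[0,T]$ and $E>\bar\mu U$.
The expression
\begin{equation}
\label{eqn:mismatch}
\big[\Lambda(v)-q(x)-\mu(v)\mt u\big]-(1-\lambda')\big[R^*(\hat p(x))-q(x)-\hat p(x)\mt u\big],\qquad v=\hat V(x),
\end{equation}
is affine in $u$ and vanishes for $x$ on $\Gamma$.
Take the tube so thin that its absolute value is at most $\gamma(1+\nrm u)/(T+U)$.
Every run arrives at the box, and $V(x_0)=v_0$.

Suppose that \eqref{eqn:eff} holds and that $J<1/\eta$.
Then $\sigma<T$, by the choice of $T$.
Also $v(\sigma)\ne b$, since otherwise \eqref{eqn:verif} and \eqref{eqn:c2} would give $J\ge b/2$.
The inequality $\nrm u\le R(u)+\max_{\nrm p=1}R^*(p)$ gives $\int_0^\sigma\nrm u\diff t\le U$, which excludes the last case in \eqref{eqn:stop}.
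Therefore $v(\sigma)=a$, and so $\sigma\ge t_\eta$.
The second bracket in \eqref{eqn:mismatch} equals $\hat\Ham-\rho$.
Hence \eqref{eqn:eff} yields
\[
a-v_0\ge(1-\lambda')\int_0^\sigma(\hat\Ham-\rho)\diff t-2\gamma .
\]
Rearranging, and using $\hat\Ham\ge0$ and \eqref{eqn:choice}, we obtain \eqref{eqn:lower}.

\emph{Part (c).}
Let $I=(v_0/4,\infty)$.
Since $q$ is bounded away from zero on $\Gamma(I)$, there is $\alpha>0$ with $\hat\rho_v+2\alpha<\lambda\hat\rho_v$ on $I$.
Put
\begin{equation}
\label{eqn:up}
\mu=0,\qquad d(v)=\hat\rho_v+2\alpha .
\end{equation}
Then \eqref{eqn:data} holds, because $D_v(0)=R(\hat\kappa_v)$.
We have $\Lambda(v)=q_v+2\alpha$.
Take the tube so thin that $|q(x)-q_{\hat V(x)}|<\alpha$ on it.
The integrand in \eqref{eqn:eff} then lies in $[\alpha,3\alpha]$, whatever the input.
As $\bar\mu=0$, the last case in \eqref{eqn:stop} never occurs.

For $k=0,1,\dots$, take a box with time interval $[k,k+1]$, with $E=1$, and with
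\[
a_k=\frac{v_0}2+\alpha k,\quad b_k=2v_0+3\alpha(k+1),\quad a_k'=a_k-\frac{v_0}8,\quad b_k'=b_k+1,\quad
\gamma_k=2^{-k-1}\min\Big\{\eta,\frac{v_0}4\Big\}.
\]
The boxes have disjoint interiors.
Since $a_k'\to\infty$, every bounded set meets only finitely many of them.
So their union is closed, and modifying all of them independently gives a smooth environment in the class.
Apply Lemma~\ref{lem:main} to each box, conditionally on the modifications in the others.
With probability at least $1-\eta$, none of the exceptional events occurs.

In that case, we show by induction on $k$ that the run is on schedule and that
\begin{equation}
\label{eqn:growth}
\alpha t-\frac{v_0}4\le v(t)-v_0\le3\alpha t+\frac{v_0}4 .
\end{equation}
The run arrives at box $0$.
If it has passed through the earlier boxes and arrives at box $k$, then summing \eqref{eqn:eff} gives \eqref{eqn:growth} up to the time $\sigma$ of box $k$.
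These bounds keep $v$ strictly between $a_k$ and $b_k$, so $\sigma=k+1$.
They also show that the run arrives at box $k+1$.
Thus $\hat V(x(t))\to\infty$, and hence $\nrm{x(t)}\to\infty$.
\end{IEEEproof}

Letting $\eta\to0$ in (b) and comparing with (a) gives \eqref{eqn:minimax} for $\lambda<1$.
The case $\lambda\ge1$ follows because the classes grow with $\lambda$.

Approximation theorems usually supply a uniform error bound.
For $R(u)=\nrm u^2$, a bound $\nrm{\hat\kappa-\kappa^*}\le\bar\delta_u$ corresponds to the constant $\Delta=\bar\delta_u^2$.
The plain actor then confines the state to a residual set, and robustifying terms are meant to remove this set.

\begin{thm}
\label{thm:unif}
Let $n\ge3$, $0<\eps\le\frac12$, and let $\Delta>0$ be constant.
Assume that $x\mt\nabla\hat V>0$ and $x\mt\nabla\hat\rho>0$ for $x\ne0$, as is the case for a linear-quadratic nominal problem.
Let the maximum $\bar v:=\max\{\hat V(x):\hat\rho(x)\le\Delta\}$ be attained at $\bar x$.
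\begin{enumerate}[(a)]
\item In every environment of $\Env(\Delta,\eps)$, the plain actor started with $\hat V(x_0)\le\bar v$ keeps $\hat V(x(t))\le\frac{1+\eps}{1-\eps}\bar v$ for all $t\ge0$.
\item Let $x_0$ be any point of the open segment from $0$ to $\bar x$.
Let $\hat V(x_0)<b<\bar v$, $t_*>0$ and $0<\eta<1$.
For every agent there is an environment in $\Env(\Delta,\eps)$ in which, with probability at least $1-\eta$, $\hat V(x(t))=b$ at some time $t>t_*$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Where $V>(1+\eps)\bar v$, we have $\hat V>\bar v$ and hence $\hat\rho>\Delta$.
There $\dot V<0$ by \eqref{eqn:plain}.
So $V\le(1+\eps)\bar v$ for all time, and \eqref{eqn:c2} gives (a).

For (b), let $\Gamma$ be the ray through $\bar x$, parametrized by $\hat V$.
Put $a=v_0/2$.
Take an open interval $I\supset[a,b]$ with compact closure in $(0,\bar v)$, and levels $a'<a$ and $b'>b$ in $I$.
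By radial monotonicity, $\sup_I\hat\rho_v<\Delta$.
Choose $\alpha>0$ so small that $\hat\rho_v+2\alpha<\Delta$ on $I$ and $(b-v_0)/(6\alpha)>t_*$.
Use the data \eqref{eqn:up} and a tube on which $|q(x)-q_{\hat V(x)}|<\alpha$.
Take one box, with $[T_0,T_1]=[0,2b/\alpha]$, $E=1$ and $\gamma<\min\{\eta,v_0/2,(b-v_0)/2\}$.
By \eqref{eqn:eff}, outside an event of probability at most $\eta$,
\[
\alpha t-\gamma\le v(t)-v_0\le3\alpha t+\gamma,\qquad0\le t\le\sigma .
\]
The left inequality excludes $v(\sigma)=a$ and $\sigma=T_1$, so $v(\sigma)=b$.
The right one gives $\sigma\ge(b-v_0)/(6\alpha)>t_*$.
Fubini's theorem completes the proof as before.
\end{IEEEproof}

\section{Discussion and implications}

Theorem~\ref{thm:rel} gives the minimal interference principle discussed in \cite{Osinenko2021} a quantitative form.
For $R(u)=\nrm u^2$, the integral in \eqref{eqn:lower} is the energy $\int_0^{t_\eta}\nrm r^2\diff t$ of the robustifying term.
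Up to the tolerances in \eqref{eqn:lower}, the agent pays this energy in addition to the worst-case cost of the plain actor.
Theorem~\ref{thm:unif} applies to initial states arbitrarily close to the origin and to arbitrarily late times.
Under its assumptions, no agent has an overshoot bound or an ultimate bound on $\hat V$ below $\bar v$ that holds uniformly over the class.
This concerns uniform guarantees, and does not exclude eventual convergence in each fixed environment.

The lower bounds rely on three features of the setting.
First, $\eps>0$.
An exact critic reveals $\kappa^*$, so the value \eqref{eqn:minimax} drops to $1$ at $\eps=0$.
Second, the agent has limited access to $f$.
We do not cover an agent that has a global formula for $f$, or one that reads the derivatives of $f$ along its entire trajectory.
Third, the class imposes no common bound on $f$, $g$ or their derivatives.
The input matrix in \eqref{eqn:env} is of order $1/h$.
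For $n\ge4$, condition \eqref{eqn:c3} gives $\|p+g\mt\nabla\hat V\|\le\eps\nrm g\|\nabla\hat V\|$, so a fixed bound on $g$ would let the agent approximate $\kappa^*$ as $\eps\to0$.
This agrees with the positive results of \cite{Jones2025}.

The construction needs a level, a clock and a circle, and hence three dimensions.
We do not know whether \eqref{eqn:minimax} holds in the plane, or whether \eqref{eqn:c3} can also be imposed for $n=3$.

\section{Conclusion}

We considered smooth control-affine environments of dimension at least three that are constrained only through the errors of a nominally exact actor-critic pair.
For every positive critic tolerance, the relative bound $\lambda$ on the Hamiltonian at the actor's action determines the best worst-case cost.
For $\lambda<1$, the plain actor is minimax optimal.
For $\lambda>1$, no causal agent with a finite query budget guarantees a bounded state.
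A design that claims a better guarantee must therefore use information about the environment beyond that allowed here.

\end{document}
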